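\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\def\bs{\boldsymbol}

\begin{document}
\title{Approximate Projection in Multiple Access Channels by a Single Sort}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
ParandehGheibi, Eryilmaz, Ozdaglar and M\'edard proved that a short gradient step from a point of the $M$-user Gaussian multiple-access capacity region violates at most $M$ constraints. They deduced that an approximate projection can be computed in $O(M^3\log M)$ time. We give a direct proof under the same stepsize bound: when the users are sorted by the noise they can tolerate at a slightly increased rate, every violated set is an initial segment. The proof compares one user inside the set with one user outside it. Because it also locates the violated constraints, neither submodular function minimization nor rate-splitting is needed. The approximate projection is given by an explicit formula that takes $O(M\log M)$ time to evaluate.
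\end{abstract}

\section{Introduction}
The capacity region of a Gaussian multiple-access channel has one constraint for every nonempty set of users. Linear utilities can be maximized over it greedily \cite{Tse}. For general concave utilities, ParandehGheibi \emph{et al.} \cite{PEOM} proposed a gradient method that restores feasibility by projecting on violated constraints one at a time. Their main result \cite[Theorem 2]{PEOM} is that, under an explicit stepsize bound, at most $M$ constraints are violated in each iteration. This makes the cost of an iteration polynomial in the number of users $M$.

The only earlier proof we know is the one in \cite{PEOM}, which also appears in the longer version \cite[Theorem 4]{PEOMlong}. An uncrossing lemma shows by contradiction that two violated sets are nested, provided the capacity function has a large enough submodularity gap. That gap is then estimated for every incomparable pair of sets. This argument does not say which sets are violated. The running time bound therefore needs a separate search algorithm, which is extracted from the proof of the rate-splitting theorem of Rimoldi and Urbanke \cite{RU}.

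We replace these steps by one comparison of two users. Each user $i$ is assigned a noise level $\nu_i$, and we show that $\nu_i<\nu_j$ whenever some violated set contains $i$ but not $j$. This counts the violated constraints and finds them at the same time. The stepsize bound is unchanged, and the running time drops from $O(M^3\log M)$ to $O(M\log M)$.

Several ingredients come from earlier work. The gradient method, the stepsize constant and the fact that violated sets are nested are due to \cite{PEOM}. We keep their use of the Cauchy--Schwarz inequality, and our estimate (\ref{pair}) is the special case of their gap estimate that involves a single pair of users. Up to an additive constant, $\nu_i$ is the \emph{elevation} used in rate-splitting \cite{RU,PEOM}, evaluated at a shifted rate. Sorting has also been used to test feasibility for equal powers \cite{Zhang}, and to find one most violated constraint for general powers \cite{Wan}; see also \cite{Groenevelt} on generalized symmetric polymatroids. Our contribution is the observation that, after the shift, the order of the elevations captures \emph{all} violated constraints.

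Section II fixes the model and Section III recalls the gradient method. The new proof is in Section IV, and Section V concludes. The Appendix, which is not used elsewhere, treats steps of arbitrary length.

As for notation, we write $x(S)=\sum_{i\in S}x_i$ for a vector $\bs x$ and a set $S$. The indicator vector of $S$ is $\bs 1_S$, the Euclidean norm is $\|\cdot\|$, and $[t]^+=\max\{t,0\}$. Running times count arithmetic operations, comparisons, exponentials and logarithms at unit cost, as is implicit in \cite{PEOM}.

\section{System Model}
Let $\mathcal M=\{1,\ldots,M\}$ be the set of users, where $M\ge2$. The received powers are $0<P_1\le\cdots\le P_M$ and the noise variance is $N_0>0$. Put
\[
C(P,N)=\frac12\log\Big(1+\frac PN\Big),\qquad f(S)=C\big(P(S),N_0\big).
\]
The capacity region is
\[
C_g=\big\{\bs R\in\mathbb R_+^M:\ R(S)\le f(S)\ \text{ for all } S\subseteq\mathcal M\big\}.
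\]
A vector $\bs y$ \emph{violates} the set $S$ if $y(S)>f(S)$. The empty set is never violated. From the formula for $C$,
\begin{equation}\label{chain}
f(S\cup\{j\})-f(S)=C\big(P_j,\,N_0+P(S)\big),\qquad j\notin S.
\end{equation}

\section{Resource Allocation by Approximate Projection}
This section restates the method of \cite{PEOM} for maximizing a utility $u$ over $C_g$.

\begin{assumption}\label{ass}
The function $u:\mathbb R_+^M\to\mathbb R$ is concave and nondecreasing in each coordinate. The subgradients used by the method have norm at most $B$, where $B>0$.
\end{assumption}

A subgradient $\bs g$ at $\bs R$ is nonnegative, since $g_i\ge u(\bs R+\bs 1_{\{i\}})-u(\bs R)\ge0$.

\begin{definition}\label{def}
For nonempty $S$, let
\[
\mathcal P_S(\bs x)=\bs x-\frac{[x(S)-f(S)]^+}{|S|}\,\bs 1_S
\]
be the Euclidean projection on the half-space $x(S)\le f(S)$. An \emph{approximate projection} $\tilde{\mathcal P}(\bs y)$ is obtained by applying these maps in turn, along any list that includes all sets violated by $\bs y$, and then replacing negative coordinates by zero.
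\end{definition}

This is the operation of \cite[Definition 1]{PEOM} with two points made explicit: a constraint is skipped if it already holds when its turn comes, and the sign constraints are enforced.

\begin{proposition}[{cf.\ \cite[Proposition 1]{PEOM}}]\label{basic}
For every $\bs y$, we have $\tilde{\mathcal P}(\bs y)\in C_g$ and $\|\tilde{\mathcal P}(\bs y)-\bs R\|\le\|\bs y-\bs R\|$ for all $\bs R\in C_g$.
\end{proposition}
\begin{IEEEproof}
No map $\mathcal P_S$ raises a coordinate, so a satisfied constraint stays satisfied. Hence the vector $\bs x$ reached at the end of the list violates no set. With $U=\{i:x_i>0\}$, we get $\sum_{i\in S}[x_i]^+=x(S\cap U)\le f(S\cap U)\le f(S)$, which proves feasibility. Every step, including the last, is a projection on a closed convex set containing $C_g$, so it cannot increase the distance to $\bs R$.
\end{IEEEproof}

Starting from $\bs R^0\in C_g$, the method takes a subgradient $\bs g^k$ at $\bs R^k$ and a stepsize $\alpha^k\ge0$, and sets
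\begin{equation}\label{iter}
\bs R^{k+1}=\tilde{\mathcal P}(\bs R^k+\alpha^k\bs g^k).
\end{equation}
By Proposition \ref{basic}, all iterates lie in $C_g$. For a maximizer $\bs R^*$, the same proposition and the subgradient inequality give the standard estimate
\[
\|\bs R^{k+1}-\bs R^*\|^2\le\|\bs R^k-\bs R^*\|^2-\alpha^k\Big(2\big(u(\bs R^*)-u(\bs R^k)\big)-\alpha^k\|\bs g^k\|^2\Big).
\]
Thus the distance to $\bs R^*$ decreases when $0<\alpha^k<2(u(\bs R^*)-u(\bs R^k))/\|\bs g^k\|^2$, which is \cite[Theorem 1]{PEOM}. The remaining question is the cost of one iteration.

\section{Complexity of the Projection}
The stepsize bound of \cite{PEOM} is expressed through the constant
\begin{equation}\label{delta}
\delta=\frac14\log\bigg[1+\frac{P_1P_2}{\big(N_0+\sum_{l=3}^MP_l\big)\big(N_0+\sum_{l=1}^MP_l\big)}\bigg]>0.
\end{equation}

\begin{theorem}\label{main}
Under Assumption \ref{ass}, suppose that $\alpha^k\le\delta/(B\sqrt M)$ in (\ref{iter}). Then $\bs y=\bs R^k+\alpha^k\bs g^k$ violates at most $M$ constraints of $C_g$. More precisely, define $\nu_i>0$ by
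\[
C(P_i,\nu_i)=y_i+\delta,\qquad\text{that is,}\qquad \nu_i=\frac{P_i}{e^{2(y_i+\delta)}-1},
\]
and list the users by nondecreasing $\nu_i$, breaking ties arbitrarily. Then every violated set is one of the $M$ nonempty initial segments of this list.
\end{theorem}

\begin{IEEEproof}
Since $\bs y\ge0$, the sign constraints hold and each $\nu_i$ is well defined. By the Cauchy--Schwarz inequality,
\begin{equation}\label{near}
y(T)\le f(T)+\alpha^kB\sqrt M\le f(T)+\delta\qquad\text{for all }T\subseteq\mathcal M.
\end{equation}
Let $y(S)>f(S)$, take any $i\in S$ and $j\notin S$, and put $N=N_0+P(S\setminus\{i\})$. Then
\begin{equation}\label{pair}
C(P_j,N)-C(P_j,N+P_i)=\frac12\log\Big[1+\frac{P_iP_j}{N(N+P_i+P_j)}\Big]\ge2\delta.
\end{equation}
Indeed, $P_iP_j\ge P_1P_2$, and since $N$ omits both $P_i$ and $P_j$, each factor in the denominator is at most the corresponding factor in (\ref{delta}).

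Compare $y(S)>f(S)$ with (\ref{near}), first for $T=S\setminus\{i\}$ and then for $T=S\cup\{j\}$. By (\ref{chain}) and (\ref{pair}),
\begin{align*}
C(P_i,\nu_i)=y_i+\delta&>C(P_i,N),\\
C(P_j,\nu_j)=y_j+\delta&<C(P_j,N+P_i)+2\delta\le C(P_j,N).
\end{align*}
Capacity decreases with noise, so $\nu_i<N<\nu_j$. Hence every user in $S$ precedes every user outside $S$.
\end{IEEEproof}

With the candidate sets known, the projection can be written down.

\begin{corollary}\label{time}
Under the hypotheses of Theorem \ref{main}, an approximate projection of $\bs y$ can be computed in $O(M\log M)$ time. Renumber the users in the order of the list, let $S_m=\{1,\ldots,m\}$, and put
\[
D_0=0,\qquad D_m=\max\{D_{m-1},\ y(S_m)-f(S_m)\}.
\]
Then one approximate projection is
\begin{equation}\label{formula}
\tilde{\mathcal P}(\bs y)_i=\bigg[y_i-\sum_{m=i}^M\frac{D_m-D_{m-1}}m\bigg]^+,\qquad i\in\mathcal M.
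\end{equation}
\end{corollary}

\begin{IEEEproof}
By Theorem \ref{main}, we may use the list $S_1,\ldots,S_M$ in Definition \ref{def}. Suppose that the first $m-1$ projections remove a total rate of $D_{m-1}$. All of it comes from users in $S_m$. The next projection therefore removes
\[
[y(S_m)-D_{m-1}-f(S_m)]^+=D_m-D_{m-1},
\]
shared equally among the users of $S_m$. Induction on $m$ gives (\ref{formula}). After the sort, a forward pass with running sums of rates and powers computes all $D_m$, and a backward pass evaluates (\ref{formula}).
\end{IEEEproof}

Sorting by decreasing $y_i/P_i$, which is the usual way to find a most violated set, would not prove Theorem \ref{main}. Take $M=2$, $N_0=P_1=1$, $P_2=99$ and $u(\bs R)=R_1+R_2$, so that $B=\sqrt2$ and $\delta\approx0.171$. From $\bs R^k=(0,f(\{2\}))$, the allowed stepsize $\delta/2$ leads to $\bs y\approx(0.085,\,2.388)$. This point violates $\{2\}$, although $y_1/P_1>y_2/P_2$.

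\section{Conclusion}
After a short gradient step, the violated constraints of the Gaussian multiple-access capacity region are initial segments of one explicit ordering of the users. This follows by removing one user from a violated set and by adding one user to it. It proves the main theorem of \cite{PEOM} with its original constant, and it reduces the approximate projection to a sort and two linear passes.

\appendix[Approximate projection for arbitrary stepsizes]
Without the stepsize bound, exponentially many constraints may be violated. We note that $M$ projections are still enough. The argument combines two known devices: restriction to a most violated set, as in decomposition algorithms for polymatroids \cite{Fujishige,Groenevelt}, and finding such a set by sorting (cf.\ \cite{Wan}).

\begin{proposition}
For any $\bs y\in\mathbb R^M$, an approximate projection can be computed with at most $M$ applications of the maps $\mathcal P_S$, in $O(M^2\log M)$ time.
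\end{proposition}

\begin{IEEEproof}
Let $\bs x$ be the current point, initially $\bs y$, and let $e(T)=x(T)-f(T)$. The increments (\ref{chain}) decrease as $S$ grows, so $f$ is submodular and $e$ is supermodular. We maintain a set $A$, initially $\mathcal M$, such that $e(T)\le e(T\cap A)$ for all $T$.

Choose $S\subseteq A$ maximizing $e$. By the invariant, $S$ maximizes $e$ over all subsets of $\mathcal M$. If $e(S)\le0$, all further maps $\mathcal P_T$ fix $\bs x$, so we replace negative coordinates by zero and stop. Otherwise, for every $T$,
\[
e(T)\le e(T\cap S)+e(T\cup S)-e(S)\le e(T\cap S).
\]
Apply $\mathcal P_S$ and set $A=S$. This lowers $e(T)$ and $e(T\cap S)$ by the same amount, so the invariant holds. Now $e(A)=0$, so the next projection, if there is one, uses a nonempty proper subset of $A$. Hence there are at most $M$ projections.

To find a maximizer, consider any optimal $S\subseteq A$, and let $ap+b$ be the tangent to the concave function $p\mapsto C(p,N_0)$ at $p=P(S)$. For $S'=\{i\in A:x_i/P_i>a\}$,
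\[
e(S')\ge x(S')-aP(S')-b\ge x(S)-aP(S)-b=e(S).
\]
It therefore suffices to sort $A$ by decreasing $x_i/P_i$ and test the initial segments, including the empty one. This takes $O(M\log M)$ time per round.
\end{IEEEproof}

\begin{thebibliography}{9}
\bibitem{Tse}
D.~Tse and S.~Hanly, ``Multiaccess fading channels, Part I: Polymatroid structure, optimal resource allocation and throughput capacities,'' \emph{IEEE Trans. Inf. Theory}, 44(7):2796--2815, 1998.

\bibitem{PEOM}
A.~ParandehGheibi, A.~Eryilmaz, A.~Ozdaglar, and M.~M\'edard, ``Resource allocation in multiple access channels,'' arXiv:0810.1248, 2008.

\bibitem{PEOMlong}
A.~ParandehGheibi, A.~Eryilmaz, A.~Ozdaglar, and M.~M\'edard, ``On resource allocation in fading multiple access channels -- an efficient approximate projection approach,'' arXiv:0810.1234, 2008.

\bibitem{RU}
B.~Rimoldi and R.~Urbanke, ``A rate-splitting approach to the Gaussian multiple-access channel,'' \emph{IEEE Trans. Inf. Theory}, 42(2):364--375, 1996.

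\bibitem{Zhang}
C.~Zhang, P.~Fan, K.~Xiong, and Y.~Dong, ``Every-user delay guarantee for wireless multiple access systems,'' arXiv:1311.4715, 2013.

\bibitem{Wan}
P.-J.~Wan \emph{et al.}, ``MWSR over an uplink Gaussian channel with box constraints: A polymatroidal approach,'' in \emph{Proc. ACM MobiHoc}, 2019, doi:10.1145/3323679.3326519.

\bibitem{Groenevelt}
H.~Groenevelt, ``Two algorithms for maximizing a separable concave function over a polymatroid feasible region,'' \emph{European J. Oper. Res.}, 54(2):227--236, 1991.

\bibitem{Fujishige}
S.~Fujishige, ``Lexicographically optimal base of a polymatroid with respect to a weight vector,'' \emph{Math. Oper. Res.}, 5(2):186--196, 1980.
\end{thebibliography}

\end{document}
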